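# Worst-Case Dead Time in the Selection and Feedback Stabilization of Invariant Subspaces of Quantum Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under identifiability and controllability assumptions, feedback drives a quantum trajectory exponentially fast to a chosen minimal invariant subspace. We determine how late this convergence can start. With two minimal invariant subspaces of dimension at most $m$ and no transient part, a target population in $(0,1)$ cannot stay almost surely constant under every feedback for more than $2m^2-2$ steps. We construct perfect two-outcome measurements, with a control Hamiltonian, that satisfy both assumptions and keep it equal to $1/2$ for $2m^2-O(m)$ steps under every feedback, starting from an invariant state. With imperfect detection we attain $2m^2-2$ exactly. The same examples show that the worst-case length of identifiability is $2m^2-O(m)$ for perfect detection and $2m^2-1$ in general.

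## 1. Introduction

A quantum system that is probed repeatedly evolves along a random path, called a quantum trajectory. Measurement-based feedback uses the recorded outcomes to steer this path, so its performance is limited by what the outcomes reveal and by when they reveal it.

In quantum non-demolition (QND) models, information arrives at once. The outcomes produced by a pointer state are i.i.d., so two pointer states that can be told apart already differ in the law of one outcome. This underlies both the selection of pointer states [3] and their stabilization [2].

For general measurements, minimal invariant subspaces take the place of pointer states [6]. Amini, Bompais and Pellegrini [1] assume that these subspaces have distinct stationary outcome laws. They deduce that words of some fixed length $N$ separate any two states supported in different subspaces. Their Lyapunov functions then contract over blocks of $N$ steps, which gives exponential selection, and exponential stabilization by a feedback of period $N$. The selection theorem was extended to transient parts and imperfect detection in [4], and a similar block argument gives exponential purification [5].

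The length $N$ in [1] comes from a mixing estimate. A bound depending only on the dimension follows from a classical argument for probabilistic automata [11]. Li and Qiu [10] used it for quantum sequential machines, and Riechers and Elliott [12] for hidden quantum Markov models. In dimension $m$ it gives $2m^2-1$. These works do not show that so many steps are needed. One could hope for much less in the setting of [1], since each outcome has a single Kraus operator, the subspaces are minimal, and a controller can make them interfere.

We show that, in the worst case, these features together save at most $O(m)$ steps. Our main result, Theorem 4.1, gives identifiable and controllable systems with two subspaces of dimension at most $m$ in which no feedback changes the target population during $2m^2-O(m)$ steps. The control Hamiltonian is part of the example. The feedback may act at every step, with any amplitude and any dependence on the past.

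Two ingredients have earlier sources. For imperfect detection we embed a shift in a perturbation of the depolarizing channel, as Lee, Lee and Kjos-Hanssen [9] do for synchronizing words. That method needs many Kraus operators per outcome. For perfect detection we instead move two amplitudes through a variant of Černý's slowly synchronizing automaton [7]. They need about $m^2/2$ steps to reach the only place where they can interfere. We arrange that their first three visits leave the target population unchanged, whatever the controls.

Section 2 contains the model and the upper bound. Section 3 gives lower bounds without control, including subspaces of unequal dimensions. Section 4 treats feedback.

## 2. Quantum trajectories, length of identifiability and dead time

Let $\mathcal H$ be a finite-dimensional Hilbert space and $\mathcal O$ a finite set. A measurement is a family $(\Phi_i)_{i\in\mathcal O}$ of completely positive maps whose sum $\Phi$ preserves the trace. It is *perfect* if $\Phi_i(\rho)=V_i\rho V_i^\dagger$ for each $i$. For a word $I=(i_1,\dots,i_n)$, put
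$$\Phi_I=\Phi_{i_n}\circ\dots\circ\Phi_{i_1},\qquad \mathbb P_\rho(I)=\operatorname{tr}\Phi_I(\rho).$$

As in [1], there is no transient part. Thus $\mathcal H=\bigoplus_{\alpha=1}^{\ell}\mathcal H_\alpha$ orthogonally, and all Kraus operators are block diagonal. Each $\mathcal H_\alpha$ is *minimal*, meaning that no proper nonzero subspace of it is stable under all Kraus operators. We write $d_\alpha$ for its dimension and $M_\alpha$ for its projector. It carries a unique invariant state $\rho^{(\alpha)}_\infty$, whose support is all of $\mathcal H_\alpha$ [6, 8]. By uniqueness, the Cesàro means of $\Phi^k(\rho^{(\alpha)})$ converge to $\rho^{(\alpha)}_\infty$ for every state $\rho^{(\alpha)}$ supported in $\mathcal H_\alpha$.

**Assumption (ID).** The laws $\mathbb P_{\rho_\infty^{(\alpha)}}$, $\alpha=1,\dots,\ell$, are pairwise distinct.

The *length of identifiability* $N$ is the least $n$ such that $\mathbb P_{\rho^{(\alpha)}}$ and $\mathbb P_{\rho^{(\beta)}}$ differ on $\mathcal O^n$ for all $\alpha\ne\beta$ and all $\rho^{(\alpha)},\rho^{(\beta)}$. We define $N_\infty\le N$ in the same way, using only the invariant states.

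For the control problem we take $\ell=2$ and the target $\mathcal H_1$. Each measurement is followed by a unitary $U(u)=e^{-\mathrm iuH}$, where $H$ is a fixed Hermitian operator and the controller chooses $u\in\mathbb R$.

**Assumption (C).** The span of the spaces $H^k\mathcal H_1$, $k\geq1$, contains $\mathcal H_2$.

This is the controllability assumption of [1]. It is written there as an equality, but the inclusion is what the proof uses. For perfect measurements satisfying (ID) and (C), the feedback of [1, Section 4], with any period at least $N$, achieves
$$\mathbb E\sqrt{1-\operatorname{tr}(M_1\rho_n)}\le Ce^{-\gamma n}\qquad(n\ge 0)\tag{2.1}$$
for some $C,\gamma>0$. Here $\rho_n$ is the conditional state after $n$ steps.

A *controlled word* of length $n$ is a composition $\Psi$ of $n$ maps of the form $\rho\mapsto U(u)\Phi_i(\rho)U(u)^\dagger$, with arbitrary $i$ and $u$ in each factor. A state $\rho$ is *frozen for $n$ steps* if
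$$\operatorname{tr}(M_1\Psi(\rho))=\operatorname{tr}(M_1\rho)\,\operatorname{tr}\Psi(\rho)\tag{2.2}$$
for every controlled word of length at most $n$. Starting from such a state, every feedback gives $\operatorname{tr}(M_1\rho_k)=\operatorname{tr}(M_1\rho)$ almost surely for all $k\le n$. The *dead time* $T$ is the supremum of the $n$ for which some state with $0<\operatorname{tr}(M_1\rho)<1$ is frozen for $n$ steps.

The following bound is the argument of [10, 11, 12] in our setting.

**Proposition 2.1.** *Under (ID), $N\le\max_{\alpha\ne\beta}(d_\alpha^2+d_\beta^2-1)$. If $\ell=2$, then $T\le N-1$ for every $H$.*

*Proof.* Fix $\alpha\neq\beta$ and put $D=d_\alpha^2+d_\beta^2$. Let $S_k$ be the real span of the restrictions to $\mathcal H_\alpha\oplus\mathcal H_\beta$ of the operators $\Phi_I^\dagger(\mathbb 1)$, $|I|\le k$. These operators are Hermitian and block diagonal, so $\dim S_k\le D$. Moreover $\dim S_0=1$ and $S_{k+1}=S_0+\sum_i\Phi_i^\dagger S_k$. The sequence is therefore constant as soon as two consecutive terms agree, and $S_{D-1}$ contains every $S_k$.

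Hence, if $\mathbb P_{\rho^{(\alpha)}}$ and $\mathbb P_{\rho^{(\beta)}}$ agree on $\mathcal O^{D-1}$, they agree on all words. Summing over the first $k$ outcomes and taking Cesàro means then contradicts (ID).

Now let $\ell=2$, and suppose that $\rho$ is frozen for $N$ steps with $p=\operatorname{tr}(M_1\rho)\in(0,1)$. Let $\rho^{(1)},\rho^{(2)}$ be its normalized diagonal blocks. With zero controls, (2.2) reads
$$p\,\mathbb P_{\rho^{(1)}}(I)=p\big(p\,\mathbb P_{\rho^{(1)}}(I)+(1-p)\,\mathbb P_{\rho^{(2)}}(I)\big).$$
The two laws thus agree on $\mathcal O^N$, a contradiction. ∎

## 3. Delayed selection of minimal invariant subspaces

No control is applied in this section. We first show that imperfect detection attains the bound on $N$.

**Proposition 3.1.** *Let $d_1\ge2$ and $1\le d_2\le d_1$. There is an imperfect measurement with two outcomes and minimal invariant subspaces of dimensions $d_1,d_2$ that satisfies (ID) and has $N_\infty=N=d_1^2+d_2^2-1$.*

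*Proof.* Put $p_\alpha=d_\alpha^2-1$. In block $\alpha$, let $\iota=\mathbb 1/d_\alpha$, and let $Y_0,\dots,Y_{p_\alpha-1}$ be a basis of the traceless Hermitian matrices. Set $Y_{p_1}=Y_0$ in block 1 and $Y_{p_2}=0$ in block 2. Let $k_*=p_2-1$ if $p_2\ge1$, and $k_*=p_1-1$ otherwise. For $s=\pm1$ and $0\le k<p_\alpha$, define
$$\Phi^\alpha_s(\iota)=\tfrac12(\iota+s\varepsilon Y_0),\qquad \Phi_s^\alpha(Y_k)=\tfrac\varepsilon2\big(Y_{k+1}+s\,\delta_{k,k_*}\,\iota\big),\tag{3.1}$$
and put $\Phi_s(\rho)=\bigoplus_\alpha\Phi_s^\alpha(M_\alpha\rho M_\alpha)$.

The Choi matrix of $\Phi_s^\alpha$ is Hermitian and is positive definite at $\varepsilon=0$. Fix $\varepsilon>0$ so small that it remains positive definite. Then $\Phi_s^\alpha$ is completely positive and its Kraus operators span all matrices, so each block is minimal. The sum over $s$ preserves the trace and fixes $\iota$.

Regard (3.1) as a weighted directed graph on $\iota$ and the $Y_k$. The stationary probability of a word of length $n$ is the total weight of the paths of length $n$ from $\iota$ to $\iota$. The graph of block 2 is a subgraph of that of block 1, with the same weights.

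Consider such a path that leaves the subgraph. If $p_2\geq 1$, it needs $p_2$ steps to reach $Y_{k_*}$, then $p_1$ steps to return there, and one more to reach $\iota$. If $p_2=0$, it needs $p_1$ steps to reach $Y_{k_*}$ and one more to reach $\iota$. Its length is thus at least $p_1+p_2+1$. Exactly one such path has this length, and its weight is nonzero. Hence (ID) holds and $N_\infty=p_1+p_2+1$. Proposition 2.1 gives $N=N_\infty$. ∎

Our perfect measurements are built from the following automaton. Let $m\ge3$ be odd and put
$$L=(m-1)^2/2.$$
On the sites $\mathbb Z_m=\{0,\dots,m-1\}$, define three partial injections:

- $a(x)=x+1$ for all $x$;
- $b(0)=2$, and $b(y)=y$ for odd $y$ with $3\le y\le m-2$;
- $c(0)=2$ and $c(1)=0$.

They are undefined elsewhere. A word acts by applying its letters in order. We call it *complete* if it is defined at $2$ and at $0$ and maps $\{2,0\}$ onto $\{0,1\}$.

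**Lemma 3.2.** *A complete word with $k$ letters $c$ has length at least $(k+1)L-1$, and this length is attained for every $k\geq0$. Just before each letter $c$, and at the end of the word, the image of $2$ is $0$ and the image of $0$ is $1$.*

*Proof.* Since $m$ is odd, each pair of distinct sites can be written uniquely as $\{x,x+y\}$ with $x\in\{1,\dots,m\}$ and $y\in\{1,3,\dots,m-2\}$. Here $x=m$ stands for site $0$. Call $x$ the base of the pair, and put
$$\tau(x,y)=\tfrac12(m-1)(m-2-y)+x-2 .$$
The pair $\{2,0\}$ has coordinates $(2,m-2)$ and $\tau=0$. The pair $\{0,1\}$ has coordinates $(m,1)$ and $\tau=L-1$.

A letter that is defined at both sites of a pair acts as follows.

- The letter $a$ maps $(x,y)$ to $(x+1,y)$ if $x<m$, and $(m,y)$ to $(1,y)$.
- The letter $b$ either fixes both sites, or maps $(m,y)$ with $y\ge3$ to $(2,y-2)$.
- The letter $c$ applies only to $(m,1)$, and maps it to $(2,m-2)$.

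In every case the base is mapped to the base, which proves the second assertion. The letters $a$ and $b$ increase $\tau$ by at most one. The letters $c$ therefore cut a complete word into $k+1$ pieces, each of length at least $L-1$. Equality holds when each piece is $(a^{m-2}b)^{(m-3)/2}a^{m-2}$. ∎

Let $E=\mathbb C^{\mathbb Z_m}$, with basis $(e_x)$. For a letter $g$, put $A_ge_x=e_{g(x)}$ if $g(x)$ is defined, and $A_ge_x=0$ otherwise. As a first application, we show that quadratically many perfect measurements can be needed even when one subspace is a pointer state.

**Proposition 3.3.** *For odd $m\ge3$, there is a perfect measurement with five outcomes, $d_1=m+1$ and $d_2=1$ that satisfies (ID) and has $N\ge(m-1)^2/2$.*

*Proof.* On $\mathcal H_1=\mathbb C\oplus E$, let $B_g=1\oplus A_g$ for $g\in\{a,b,c\}$, and let $r=(1,e_2+e_0)$. With $\zeta=e^{2\pi\mathrm i/3}$, define
$$f_1(t,v)=\tfrac13(t-2v_0-2v_1),\qquad f_2(t,v)=\tfrac{\sqrt8}3(t+\zeta v_0+\bar\zeta v_1),$$
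$$\|z\|^2=\sum_w4^{-|w|-1}\big(|f_1(B_wz)|^2+|f_2(B_wz)|^2\big).$$
The sum runs over all words in $a,b,c$, and converges because the $B_w$ are uniformly bounded. Suppose $\|(t,v)\|=0$. Since $A_c^3=0$, we get $t=0$. Then $f_1=f_2=0$ forces $v_0=0$, and rotations give $v=0$. So we have defined a Hilbert norm.

Take as Kraus operators the three maps $B_g/2$ and the two maps $z\mapsto f_j(z)r/2$. Splitting off the first letter in the series, we see that they satisfy $\sum_iV_i^\dagger V_i=\mathbb 1$ provided that $\|r\|=1$. At $z=B_wr$,
$$\big(|f_1(z)|^2,|f_2(z)|^2\big)=\begin{cases}(1,0)&\text{if $w$ is complete,}\\(1/9,\,8/9)&\text{otherwise.}\end{cases}$$
Thus $\|B_wr\|^2=\sum_k3^k4^{-k-1}=1$ for every $w$.

A nonzero stable subspace contains $r$, because the norm is definite. It then contains $B_c^3r=(1,0)$ and $B_cr=(1,e_2)$, and by rotation it is all of $\mathcal H_1$. Hence $\mathcal H_1$ is minimal.

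On $\mathcal H_2=\mathbb C$, take the corresponding Kraus operators to be $\frac12,\frac12,\frac12,\frac16,\frac{\sqrt8}6$. By Lemma 3.2, the first $L-1$ outcomes from the state $r$ have the same i.i.d. law as in $\mathcal H_2$, so $N\ge L$. Finally, consider outcome $j=1$, followed by a complete word, followed by outcome $j=2$. This record is impossible in $\mathcal H_1$ and has positive probability in $\mathcal H_2$, which proves (ID). ∎

## 4. Dead time of feedback stabilization

Let $\ell=2$ and put $\rho_\infty=\frac12(\rho^{(1)}_\infty+\rho^{(2)}_\infty)$. We can now state the main theorem.

**Theorem 4.1.** *In each of the following cases, there are a measurement and a control Hamiltonian satisfying (ID) and (C) for which $\rho_\infty$ is frozen for $T_0$ steps.*

*(a) For odd $m\ge3$: perfect detection, eight outcomes, $d_1=d_2=m$, and $T_0=2(m-1)^2$.*

*(b) For odd $m\ge3$: perfect detection, two outcomes, $d_1=d_2\le m+14$, and $T_0=2(m-1)^2-1$.*

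*(c) For $m\ge2$: imperfect detection, two outcomes, $d_1=d_2=m$, and $T_0=2m^2-2$.*

*In cases (a) and (c), the maximally mixed state is also frozen for $T_0$ steps.*

**Corollary 4.2.** *Consider systems satisfying (ID) and (C), with two outcomes and two minimal invariant subspaces of dimension at most $m$.*

1. *For perfect detection and $m\ge17$, the largest values of $T$, $N_\infty$ and $N$ all lie between $2(m-16)^2-1$ and $2m^2-1$.*
2. *For general detection and $m\geq2$, the largest value of $T$ is $2m^2-2$, and those of $N_\infty$ and $N$ are $2m^2-1$.*

*Proof.* If $\rho_\infty$ is frozen for $T_0$ steps, then taking zero controls shows that $N_\infty>T_0$. Apply (b) with the odd element of $\{m-15,m-14\}$, or apply (c). The upper bounds come from Proposition 2.1. ∎

In these examples, the Lyapunov functions of [1] stay constant and positive for $T_0$ steps when $\rho_0=\rho_\infty$. They therefore cannot contract uniformly over blocks of length at most $T_0$, even if controls are applied inside the blocks. Likewise, any feedback that achieves (2.1) from $\rho_\infty$ must have $C\ge e^{\gamma T_0}/\sqrt2$.

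### 4.1. Technical lemmas

We construct the system of case (a). Add to the automaton a fourth letter $c'$, acting on sites exactly as $c$ does. It will be needed for case (b). We call $a,b,c,c'$ *moves*. Lemma 3.2 applies to words of moves, with $c'$ counted as $c$.

Let $q_x=\sum_w5^{-|w|}$, where the sum runs over the words of moves with $w(x)\in\{0,1\}$. It is finite because there are four moves, and positive because $a$ is a cycle. Splitting off the first letter gives
$$q_x=\mathbf 1_{x\in\{0,1\}}+\frac15\sum_{g:\ g(x)\text{ defined}}q_{g(x)}.\tag{4.1}$$
Give $E$ the inner product $\langle e_x,e_y\rangle=q_x\delta_{x,y}$.

Let $\sigma_X,\sigma_Z$ be the usual Pauli matrices. Set
$$\mathcal H=\mathbb C^2\otimes E,\qquad H=\sigma_X\otimes\mathbb 1,$$
and let $\mathcal H_1,\mathcal H_2$ be the $+1$ and $-1$ eigenspaces of $\sigma_Z\otimes\mathbb 1$. Then $H\mathcal H_1=\mathcal H_2$, so (C) holds.

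Write vectors as $v=\sum_xv_x\otimes e_x$ with $v_x\in\mathbb C^2$. Put $\omega=e^{\mathrm i\pi/4}$ and $r_s=e_2+s\omega e_0$. The Kraus operators are
$$
\begin{aligned}
V_g&=5^{-1/2}\,\mathbb 1\otimes A_g, && g\in\{a,b,c'\},\\
V_cv&=5^{-1/2}\big(v_0\otimes e_2+\omega\,\sigma_Zv_1\otimes e_0\big),\\
V_{(j,s)}v&=\frac{(v_0+jv_1)\otimes r_s}{2\sqrt{q_0+q_2}}, && j,s\in\{\pm1\}.
\end{aligned}
$$
We call the four outcomes $(j,s)$ *resets*. All eight operators are block diagonal, and the two blocks differ only by one sign in $V_c$.

**Lemma 4.3.** *These operators define a perfect measurement with minimal invariant subspaces $\mathcal H_1,\mathcal H_2$, and (ID) holds. Moreover, $\rho_\infty=\frac{\mathbb 1}2\otimes\pi$ for a state $\pi$ that is diagonal in the basis $(e_x)$.*

*Proof.* Since $\|r_s\|^2=q_0+q_2$, the resets contribute $\|v_0\|^2+\|v_1\|^2$ to $\sum_i\|V_iv\|^2$. By injectivity and (4.1), the moves contribute $\sum_x(q_x-\mathbf 1_{x\in\{0,1\}})\|v_x\|^2$. The total is $\|v\|^2$.

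Identify either block with $E$, and take a nonzero stable subspace. By rotation it contains a vector with $v_0\ne0$, so $v_0+jv_1\ne0$ for some $j$. It therefore contains $r_1$ and $r_{-1}$, hence $e_2$, hence every $e_x$. This proves minimality.

The operator $\sum_s|r_s\rangle\langle r_s|$ is diagonal. So in each block $\Phi$ maps diagonal states to diagonal states, and it induces the same Markov chain on sites in both blocks. A stationary law of this chain gives $\pi$, by uniqueness of the invariant states.

Finally, let $w$ be a complete word with three letters $c$ and no $c'$, and consider the record
$$I_*=\big((1,1),\,w,\,(1,1)\big).$$
Its first outcome has positive stationary probability in both blocks and prepares $r_1$. By Lemma 3.2, $w$ turns $r_1$ into a nonzero multiple of $e_0\pm\omega^4e_1=e_0\mp e_1$, with the upper sign in $\mathcal H_1$. Thus $I_*$ has stationary probability zero in $\mathcal H_1$ and positive stationary probability in $\mathcal H_2$. ∎

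The next lemma is the central step. Controls can produce a polarization of the qubit after about $3L$ steps. However, it points along $\sigma_X$, and the controller cannot rotate it into a population.

**Lemma 4.4.** *For every diagonal state $\nu$ on $E$, the state $\frac{\mathbb 1}2\otimes\nu$ is frozen for $4L$ steps.*

*Proof.* Let $K=U(u_n)V_{i_n}\cdots U(u_1)V_{i_1}$ with $n\le4L$, and fix a site $y$. Define $2\times2$ matrices $F_x$ by
$$K(\phi\otimes e_y)=\sum_xF_x\phi\otimes e_x\qquad(\phi\in\mathbb C^2).$$
Then
$$\operatorname{tr}\big((M_1-M_2)\,K(\mathbb 1\otimes|e_y\rangle\langle e_y|)K^\dagger\big)=\sum_xq_x\operatorname{tr}(\sigma_ZF_xF_x^\dagger).$$
By linearity in $\nu$, it suffices to show that each $F_x$ belongs to
$$\mathcal C=\{F:\ FF^\dagger\in\operatorname{span}_{\mathbb R}(\mathbb 1,\sigma_X)\}.$$

Let $\mathcal U\subset\mathcal C$ be the set of scalar multiples of unitaries, including zero. Put
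$$\mathcal G_0=\{e^{\mathrm i\theta\sigma_X}:\theta\in\mathbb R\},\qquad\mathcal G_1=\sigma_Z\mathcal G_0.$$
Then $\mathcal G=\mathcal G_0\cup\mathcal G_1$ is a group in which $\mathcal G_0$ has index two, and every element of $\mathcal G_1$ is a Hermitian unitary. Both $\mathcal U$ and $\mathcal C$ are stable under scalars and under left multiplication by $\mathcal G$.

We follow the entries $F_x$ as the factors of $K$ are applied. Initially the only nonzero entry is $F_y=\mathbb 1$. Moves and controls only delete entries, relocate them injectively, and multiply them on the left by scalars and elements of $\mathcal G$. A reset $(j,s)$ leaves the two entries $Q$ and $s\omega Q$ at sites $2$ and $0$, where $Q$ is proportional to the previous value of $F_0+jF_1$. The lemma therefore follows from this claim.

*Claim. For a reset at time $t\le4L$, we have $Q\in\mathcal C$. If $t\le3L$, then $Q\in\mathcal U$.*

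We argue by induction over the resets. Before the first one, there is at most one nonzero entry and it lies in $\mathcal U$. Hence $Q\in\mathcal U$ at the first reset.

Now take consecutive resets $(j',s')$ and $(j,s)$, at times $1\le t'<t\le 4L$, with matrices $Q'$ and $Q$. Let $w$ be the word of moves between them.

If $w$ is not complete, at most one of the two entries reaches $\{0,1\}$. Then $Q$ is a scalar multiple of $GQ'$ for some $G\in\mathcal G$, and the claim passes from $Q'$ to $Q$.

Suppose that $w$ is complete, and let $k$ be its number of letters $c$, not counting $c'$. Lemma 3.2 gives
$$t-t'\ge(k+1)L.$$
Hence $k\le2$. Also $t'\le3L$, so $Q'\in\mathcal U$.

Let $G\in\mathcal G_0$ be the product of the controls applied between the two resets. By Lemma 3.2, the entry that starts at site $0$ receives all $k$ factors $\omega\sigma_Z$ and ends at site $1$. Just before time $t$, up to a common scalar,
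$$F_0=GQ',\qquad F_1=s'\omega^{k+1}\tilde GQ',$$
where $\tilde G$ is the product defining $G$ with $k$ factors $\sigma_Z$ inserted. Therefore
$$Q\propto(\mathbb 1\pm\omega^{k+1}R)\,GQ',\qquad R=\tilde GG^{-1}\in\mathcal G_{k\bmod2}.$$

- If $k=0$, then $R=\mathbb 1$, so $Q\in\mathcal U$.
- If $k=1$, then $R$ is a Hermitian unitary and $\omega^2=\mathrm i$. Since $(\mathbb 1\pm\mathrm iR)(\mathbb 1\pm\mathrm iR)^\dagger=2\cdot\mathbb 1$, again $Q\in\mathcal U$.
- If $k=2$, then $t>3L$, so we only need $Q\in\mathcal C$. As $GQ'\in\mathcal U$, the matrix $QQ^\dagger$ is proportional to $(\mathbb 1\pm\omega^3R)(\mathbb 1\pm\omega^3R)^\dagger$. Since $R\in\mathcal G_0$, this Hermitian matrix commutes with $\sigma_X$, so it lies in $\operatorname{span}_{\mathbb R}(\mathbb 1,\sigma_X)$.

This proves the claim. ∎

### 4.2. Proof of Theorem 4.1

**Case (a).** Since $4L=2(m-1)^2$, this follows from Lemmas 4.3 and 4.4. The maximally mixed state has the form covered by Lemma 4.4.

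**Case (b).** Number the eight outcomes of case (a) so that $V_0=V_a$, $V_1=V_b$, $V_2=V_c$, the resets are $V_3,\dots,V_6$, and $V_7=V_{c'}$. We encode outcome $i$ by the binary word $1^i0$.

On the orthogonal sum $\mathcal H^8=\mathbb C^2\otimes E^8$, define
$$\Gamma v=(V_0v,\dots,V_7v),\qquad W_0(z_0,\dots,z_7)=\Gamma z_0,\qquad W_1(z_0,\dots,z_7)=(z_1,\dots,z_7,0).$$
The map $\Gamma:\mathcal H\to\mathcal H^8$ is an isometry, so $\|W_0z\|^2+\|W_1z\|^2=\|z\|^2$. With the convention $V_i=0$ for $i>7$, we have
$$W_0W_1^i\Gamma=\Gamma V_i.\tag{4.2}$$
Let $\Gamma_\alpha:E\to E^8$ be the restriction of $\Gamma$ to block $\alpha$, and put
$$E'_\alpha=\sum_{t=0}^7W_1^t\Gamma_\alpha E .$$
In block $\alpha$, this space is stable under $W_0$ and $W_1$.

*Minimality.* Take a nonzero stable subspace of $E'_\alpha$, and in it a vector $z$ with some $z_t\neq0$. The subspace contains $W_0W_1^tz=\Gamma_\alpha z_t$, so its preimage under $\Gamma_\alpha$ is nonzero. By (4.2), this preimage is stable under all $V_i$, so it equals $E$. The subspace is therefore all of $E'_\alpha$.

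*Dimension.* For $x\notin\{0,1\}$, we have $W_1\Gamma_\alpha e_x=(V_be_x,0,\dots,0)$, and $W_1$ annihilates this vector. It is zero for even $x$, and equals $\Gamma_\alpha e_{x-1}$ for odd $x$. Hence $E'_\alpha$ is spanned by $\Gamma_\alpha E$ and the fourteen vectors $W_1^t\Gamma_\alpha e_x$ with $1\le t\le7$ and $x\in\{0,1\}$. So $\dim E'_\alpha\le m+14$.

*The two spaces coincide.* Let $P=\operatorname{span}(e_0,e_2)$. In either block, $V_5$ and $V_6$ take values in $P$, and $V_7$ maps $E$ onto $P$. Taking $t=7,6,5$ in turn shows that $E'_\alpha$ contains every vector
$$(z_0,z_1,z_2,0,\dots,0),\qquad z_0,z_1,z_2\in P.$$
The blocks differ only in $V_2$, which takes values in $P$. So every vector $W_1^t(\Gamma_1-\Gamma_2)v$ has this form, and $E'_1=E'_2=:E'$.

We restrict $W_0,W_1$ to $\mathbb C^2\otimes E'$ and use the Hamiltonian $\sigma_X\otimes\mathbb 1$ on this space. Assumption (C) holds. The control $U'(u)$ acts as $U(u)$ in each of the eight coordinates, so it commutes with $W_1$.

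*Invariant states.* For an invariant state $\rho$ of case (a), put
$$\rho'=\sum_{t=0}^7(W_1^t\Gamma)\,\rho\,(W_1^t\Gamma)^\dagger .$$
By (4.2), $W_0\rho'W_0^\dagger=\Gamma\Phi(\rho)\Gamma^\dagger$ is the term $t=0$ of this sum. The operator $W_1\rho'W_1^\dagger$ is the sum of the other terms. So $\rho'$ is invariant. Taking $\rho=\rho_\infty^{(\alpha)}$ and normalizing gives the invariant state of the new block $\alpha$.

Under this state, the binary word $0\,1^{i_1}0\cdots1^{i_n}0$ has probability $\mathbb P_\rho(i_1,\dots,i_n)/\operatorname{tr}\rho'$. For the record $I_*$ of Lemma 4.3, this vanishes in exactly one block. Thus (ID) holds.

*Freezing.* For any operator $K$ on $\mathcal H$,
$$W_1\,U'(u)W_1^t\Gamma K=U'(u)W_1^{t+1}\Gamma K,\qquad W_0\,U'(u)W_1^t\Gamma K=\Gamma\,U(u)V_tK.$$
By induction, $n$ controlled binary steps turn each $W_1^{t_0}\Gamma$ into zero or into some $U'(u)W_1^t\Gamma K$, where $K$ is a product of at most $n$ controlled steps of case (a).

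Take $\rho=\rho_\infty$. After these $n$ steps, the corresponding term of $\rho'$ contributes
$$\sum_{i\ge t}\operatorname{tr}\Big((M_1-M_2)\,\big(U(u)V_iK\big)\rho_\infty\big(U(u)V_iK\big)^\dagger\Big)$$
to the unnormalized difference of the two populations. By Lemma 4.4, every summand vanishes if $n+1\le4L$. The case $n=0$ shows that $\rho'/\operatorname{tr}\rho'$ is the equal mixture of the two new invariant states. This mixture is thus frozen for $4L-1$ steps.

**Case (c).** Use the measurement (3.1) with $d_1=d_2=m$ and the same matrices $Y_k$ in both blocks. Take $H=\sigma_X\otimes\mathbb 1$ and put $p=m^2-1$. Assumptions (ID) and (C) hold, and $\rho_\infty$ is maximally mixed.

Let $X_1,X_2$ be the diagonal blocks of the unnormalized state along a controlled word started at $\rho_\infty$, and put $\Delta=X_1-X_2$. Each measurement erases the off-diagonal blocks. The control that follows it therefore preserves $X_1+X_2$ and multiplies $\Delta$ by $\cos2u$. The measurement itself replaces $\Delta$ by
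$$\Phi_s^2(\Delta)+(\Phi^1_s-\Phi^2_s)(X_1),$$
where the superscripts label the blocks. The second term is a multiple of $Y_0$, and it vanishes when $X_1$ has no component along $Y_{p-1}$.

By induction, after $n$ steps,
$$
\begin{aligned}
&X_1=X_2\in\operatorname{span}(\iota,Y_0,\dots,Y_{n-1}) &&\text{if } n\le p,\\
&\Delta\in\operatorname{span}(Y_0,\dots,Y_{n-p-1}) &&\text{if } p<n\le2p.
\end{aligned}
$$
Hence $\operatorname{tr}\Delta=0$ for all $n\le2p=2m^2-2$. ∎

**Remark 4.5.** A subspace of dimension at least two is *dark* if every product $V_I$ of Kraus operators acts on it as a multiple of an isometry. In dimension $d$, the absence of dark subspaces can be checked on words of length at most $d^2$ [5, Proposition 2.3]. Case (a), where $d=2m$, shows that this order is necessary.

Indeed, a dark subspace would be mapped onto some $\mathbb C^2\otimes r_s$ by a word ending in a reset, and that image would also be dark. But a complete word with three letters $c$, followed by a reset, has rank one on $\mathbb C^2\otimes r_s$. So there is no dark subspace. On the other hand, Lemma 4.4 and block diagonality show that every word shorter than $4L=(d-2)^2/2$ acts on $\mathbb C^2\otimes r_s$ as a multiple of an isometry.

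## 5. Conclusion

The block length in the selection and stabilization theorems of [1] can always be taken to be $\max_{\alpha\ne\beta}(d_\alpha^2+d_\beta^2-1)$. For two subspaces of dimension at most $m$, no general argument can shorten it by more than $O(m)$ while keeping the Lyapunov contraction. This remains so with perfect detection, two outcomes, an invariant initial state and arbitrary feedback at every step. With imperfect detection it cannot be shortened at all.

These results concern the start of the convergence. They do not bound its asymptotic rate, nor do they show that a feedback of shorter period fails in the long run.

Two questions remain open for perfect detection. The first is whether a loss of order $m$ is unavoidable. The second concerns a pointer state together with a subspace of dimension at most $m$. There, Propositions 2.1 and 3.3 place the worst-case length of identifiability between $m^2/2-O(m)$ and $m^2$.

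## References

[1] N. H. Amini, M. Bompais and C. Pellegrini, *Exponential selection and feedback stabilization of invariant subspaces of quantum trajectories*, arXiv:2310.04599.

[2] H. Amini, A. Somaraju, I. Dotsenko, C. Sayrin, M. Mirrahimi and P. Rouchon, *Feedback stabilization of discrete-time quantum systems subject to non-demolition measurements with imperfections and delays*, arXiv:1201.1387.

[3] M. Bauer and D. Bernard, *Convergence of repeated quantum nondemolition measurements and wave-function collapse*, Phys. Rev. A 84 (2011), 044103.

[4] T. Benoist, L. Greggio and C. Pellegrini, *Exponentially fast selection of sectors for quantum trajectories beyond non demolition measurements*, arXiv:2407.18864.

[5] M. Bompais, N. H. Amini, J. P. Garrahan and M. Guţă, *The rate of purification of quantum trajectories*, arXiv:2601.14023.

[6] R. Carbone and Y. Pautrat, *Irreducible decompositions and stationary states of quantum channels*, Rep. Math. Phys. 77 (2016), 293–313.

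[7] J. Černý, *Poznámka k homogénnym experimentom s konečnými automatmi*, Mat.-Fyz. Časopis SAV 14 (1964), 208–216.

[8] D. E. Evans and R. Høegh-Krohn, *Spectral properties of positive maps on C\*-algebras*, J. London Math. Soc. 17 (1978), 345–355.

[9] P. H. Lee, P.-Y. Lee and B. Kjos-Hanssen, *Quantum Černý complexity of binary words*, arXiv:2609.40154.

[10] L. Li and D. Qiu, *A polynomial-time algorithm for the equivalence between quantum sequential machines*, arXiv:quant-ph/0604085.

[11] A. Paz, *Introduction to Probabilistic Automata*, Academic Press, 1971.

[12] P. M. Riechers and T. J. Elliott, *Identifiability and minimality bounds of quantum and post-quantum models of classical stochastic processes*, arXiv:2509.03004.
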